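# Self-Stabilization Without an Eigengap: Trajectories and Implicit Bias of Gradient Descent at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with step size $\eta$ often trains neural networks with several Hessian eigenvalues pinned near $2/\eta$. It is conjectured to follow the *central flow*, that is, gradient flow constrained to have sharpness at most $2/\eta$. We prove this for general smooth objectives with a gently sloping valley, allowing any number of unstable directions. Under random perturbations that may be exponentially small, GD keeps its sharpness below $2/\eta+o(1)$ for exponentially many steps, tracks the central flow, and settles near KKT points of the sharpness-constrained problem. The result covers smooth networks of any depth with weak regularization, for generic targets and all but finitely many step sizes. Its proof rests on a new three-point inequality that holds on both sides of the stability threshold.

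We also treat training in which no valley is assumed. For two-layer squared-ReLU networks with arbitrary labels, we bound the sharpness by $(2+o(1))/\eta$ at all but a vanishing fraction of steps, provided the step is capped during very large loss spikes. This yields a generalization gap of order $1/(\eta\sqrt n)$ along the whole run, without regularization or any convergence assumption.

## 1 INTRODUCTION

The descent lemma explains GD only while the *sharpness*, the largest Hessian eigenvalue, is below $2/\eta$. In neural network training the sharpness usually rises to this value and then hovers there, often with many eigenvalues at once. This regime is the *edge of stability* (EoS) (Cohen et al., 2021).

Complete large-step trajectories are known for special problems. These include separable logistic regression (Wu et al., 2023; 2024) and two-layer networks on linearly separable data (Cai et al., 2024). Nguyen et al. (2026) ask for an exact description beyond these cases, and obtain one for two ReLU neurons on three points. In these results the instability is transient, and the limiting bias is the one associated with small steps.

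For persistent instability, Damian et al. (2023) proposed that the oscillations of GD enforce a constraint on the sharpness. Their proof requires a single unstable eigenvalue and covers a time comparable to one sharpness cycle. Cohen et al. (2025) extended the prediction to many eigenvalues and long times. Their central flow matches experiments closely, but its derivation is heuristic. We therefore ask:

> *When many directions stay unstable for a long time, why does GD not diverge, which path does it follow, and which solutions does the step size select?*

We give the following answers.

- **A three-point inequality.** We find a potential along which GD satisfies the basic inequality of projected gradient descent, up to fourth-order errors. It needs no eigengap (Lemma 4.1).
- **Self-stabilization and full trajectories.** In a valley of slope $\varepsilon$, constant-step GD stays within $\tilde O(\sqrt\varepsilon)$ of the stable set and converges to the central flow as $\varepsilon\to0$. Eigenvalues may reach the threshold, cross each other and leave it (Theorem 4.3).
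- **Implicit bias.** GD settles near KKT points of the sharpness-constrained problem. We verify the assumptions for general smooth architectures (Corollary 4.5).
- **Large steps prevent overfitting.** For two-layer squared-ReLU networks, we control the sharpness, the weight norm and the generalization gap from initialization, for arbitrary bounded labels (Theorem 5.1).

## 2 Related work

**Self-stabilization.** The closest works are Damian et al. (2023) and Cohen et al. (2025), to whom the mechanism and the limiting flow are due. Long-time limits were proved for normalized GD (Arora et al., 2022) and for scale-invariant losses with weight decay (Lyu et al., 2022). Both assume a simple top eigenvalue. Midpoints and half-steps, which we use as coordinates, also appear in the model of Regis and Chewi (2026). Splitting an objective into a valley and a small slope is a standard device. We recall its use in 2026 for a formal derivation of the central flow, which we were unable to consult. We claim neither this scaling nor the limit equation as new. The contribution is the convergence proof.

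**Large steps in classification.** Besides the works in Section 1, recent studies include Wen et al. (2026) on transition times and Tarmoun et al. (2026) on self-stabilization and convergence rates.

**Stability and generalization.** Solutions that are stable for a large step size are known to be regular and to generalize (Mulayoff et al., 2021; Wu and Su, 2023; Qiao et al., 2024). These results assume that training reaches a stable point. Theorem 5.1 derives such control from the dynamics. Its proof builds on the decay of the weight norm during a catapult (Lewkowycz et al., 2020; Meltzer and Liu, 2023).

## 3 PROBLEM SETUP

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball. The letters $C,c$ denote positive constants that may change between lines.

**Setup.** We study the iteration
$$\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)+\xi_t\quad\text{in }\mathbb R^p, \tag{1}$$
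where the $\xi_t$ are independent and uniform on $B(0,\delta)$. A single parameter $A$ sets the noise level, the horizon and the confidence. We require $\delta\ge e^{-A}$, and our conclusions hold for $e^A$ steps with probability at least $1-e^{-A}$.

Until Section 5, the step size is a constant $\eta$ and
$$L=L_0+\varepsilon L_1,$$
where $L_0\ge0$ and $L_1$ are $C^\infty$. For example, $L_0$ is a training loss and $L_1$ is a regularizer, possibly together with the loss on down-weighted examples. We keep $\eta$ fixed as $\varepsilon\to0$.

**Definition 3.1 (Valley, stable set and KKT points).** Let $M=\{L_0=0\}$ and $S(z)=\lambda_{\max}(\nabla^2L_0(z))$. The *stable set* is $\mathcal S=\{z\in M:S(z)\le2/\eta\}$. With $N(z)$ its regular normal cone, $\mathcal Z=\{z\in\mathcal S:-\nabla L_1(z)\in N(z)\}$ is the set of KKT points of
$$\min L_1(z)\quad\text{subject to}\quad L_0(z)=0,\quad S(z)\le2/\eta. \tag{2}$$

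We make three assumptions. None restricts the multiplicity of an eigenvalue at the threshold.

- **(A1)** Near each point of $\mathcal S$, the set $M$ is a submanifold and $\ker\nabla^2L_0(z)=T_zM$.
- **(A2)** If $z\in M$ and $S(z)=2/\eta$, there is $u\in T_zM$ such that $\nabla^3L_0(z)[u,e,e]<0$ for every top eigenvector $e$. In other words, $2/\eta$ is not a critical value of the sharpness on $M$.
- **(A3)** $L_1$ has compact sublevel sets on $\mathcal S$ and takes finitely many values on $\mathcal Z$.

**Lemma 3.2 (Central flow).** *Each $z_0\in\mathcal S$ starts a unique Lipschitz curve $z:[0,\infty)\to\mathcal S$ satisfying, almost everywhere,*
$$\dot z=-\nabla L_1(z)-\nu,\qquad \nu\in N(z). \tag{3}$$
*Moreover, $|\dot z|,|\nu|\le|\nabla L_1(z)|$ and $\frac{d}{d\tau}L_1(z)=-|\dot z|^2$. With $P_z$ the projection onto $T_zM$, equation (3) is equivalent to*
$$\dot z=-P_z\Big(\nabla L_1(z)+\tfrac12\nabla^3L_0(z)[\Sigma]\Big),\qquad \Sigma\succeq0,\qquad\Big\langle\Sigma,\tfrac2\eta I-\nabla^2L_0(z)\Big\rangle=0.$$

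This is the central flow of Cohen et al. (2025), restricted to the valley.

**Remark 3.3 (Some perturbation is necessary).** Take $\eta=1$, $L_0=\frac12(1+a^2)b^2$ and $L_1=\frac12(a-2)^2$. The central flow from the origin stops at $a=1$. If $\delta=0$, GD never leaves the line $b=0$ and continues to $a=2$, where the sharpness is $5$.

## 4 CONSTANT STEP SIZES

We first give two lemmas that hold for arbitrary objectives. We then state the main theorem and apply it to neural networks.

### 4.1 A Three-Point Inequality

Replacing $L$ by $\eta L$, we take $\eta=1$ in this subsection. Define the midpoint, the half-step and the potential by
$$c_t=\frac{\theta_t+\theta_{t+1}}2,\qquad d_t=\frac{\theta_{t+1}-\theta_t}2,\qquad V_t(z)=|c_t-z|^2+\Big\langle d_t,\Big(\tfrac52I-\nabla^2L(z)\Big)d_t\Big\rangle.$$
Let $D_L(z,c)=L(z)-L(c)-\langle\nabla L(c),z-c\rangle$.

**Lemma 4.1 (Three-point inequality).** *Let $r\le1$, let $\theta_t,\theta_{t+1},\theta_{t+2}\in B(z,r)$, and let $|\xi_t|,|\xi_{t+1}|\le r^3$. For every $C^4$ function $L$,*
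$$V_{t+1}(z)\le V_t(z)-2\big[L(c_{t+1})-L(z)\big]-\big\langle d_t,(2I-\nabla^2L(z))d_t\big\rangle-2D_L(z,c_t)+Cr^4,$$
$$D_L(z,c_t)\ge-\tfrac13\Big[L(z)-\inf_{B(z,3r)}L\Big]-Cr^4.$$
*Here $C$ depends only on bounds for the derivatives of orders two to four on $B(z,3r)$.*

The Hessian is evaluated at the *comparator* $z$. The oscillation term therefore has a favorable sign whenever $z$ is stable, even if the iterates are not. Growth of the oscillation is paid for by motion of its center toward $z$.

The second lemma shows that GD cannot rest at an unstable point. It adapts the coupling argument of Jin et al. (2017) for saddle points.

**Lemma 4.2 (Escape).** *Let $x_{j+1}=\Psi(x_j)+\xi_j$ with $x_0$ fixed. Let $Q$ be a symmetric matrix of norm $q\ge1$. If $x\mapsto\Psi(x)-Qx$ is $\frac1{4k}$-Lipschitz on a Borel set $\mathcal B$, then*
$$\mathbb P(x_1,\dots,x_{k+1}\in\mathcal B)\le2\sqrt p\,\operatorname{diam}(\mathcal B)\,\delta^{-1}q^{-k}.$$

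### 4.2 Trajectory and Implicit Bias

**Theorem 4.3 (GD follows the central flow).** *Assume (A1)–(A3), and fix $\ell\in\mathbb R$ and $\zeta>0$. There are $C,C_\zeta,\varepsilon_0>0$ with the following property. Let*
$$\varepsilon\le\varepsilon_0,\qquad 2\log(1/\varepsilon)\le A\le\varepsilon^{-1/20},\qquad e^{-A}\le\delta\le\varepsilon^2,$$
*and let $|\theta_0-z_0|\le\sqrt\varepsilon$ for some $z_0\in\mathcal S$ with $L_1(z_0)\le\ell$. With probability at least $1-e^{-A}$, the iterates with $t\le e^A$ satisfy:*

*(a) (Self-stabilization)*
$$\operatorname{dist}(\theta_t,\mathcal S)\le C\sqrt\varepsilon A^2,\qquad \lambda_{\max}(\nabla^2L(\theta_t))\le\frac2\eta+C\sqrt\varepsilon A^2.$$

*(b) (Trajectory) With $z(\cdot)$ the central flow from $z_0$,*
$$|\theta_t-z(\eta\varepsilon t)|\le Ce^{C\varepsilon t}\,\varepsilon^{1/8}A^{3/2}.$$

*(c) (Implicit bias) All but at most $C_\zeta/\varepsilon$ of them lie within distance $\zeta$ of a KKT point of (2).*

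The factor $\varepsilon^{1/8}A^{3/2}$ is at most $\varepsilon^{1/20}$. Part (b) thus gives uniform convergence on the time scale $1/\varepsilon$, over which the parameters move a distance of order one. In particular, the sharpness tends to $2/\eta$ wherever the constraint is active along the flow. Parts (a) and (c) remain informative for up to $\exp(\varepsilon^{-1/20})$ steps.

**Remark 4.4 (Initialization away from the valley).** Suppose that unperturbed GD on $L_0$ converges from $\theta_0$ to some $z_0\in M$ with $S(z_0)<2/\eta$. Near $z_0$, linearization at the nearest point of $M$ gives $\operatorname{dist}(\theta_{t+1},M)\le q\operatorname{dist}(\theta_t,M)+C\varepsilon$ with $q<1$. Each step there has length $O(\operatorname{dist}(\theta_t,M)+\varepsilon)$. Hence (1) meets the hypothesis of the theorem after $O(\log(1/\varepsilon))$ steps, at a point that tends to $z_0$.

### 4.3 Neural Networks

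Let $F(\theta)=(f_\theta(x_i))_{i\le n}$ and $L_0=\sum_i\ell_i(F_i)$. Each $\ell_i\ge0$ vanishes only at a target $y_i$, and $\ell_i''(y_i)>0$. This covers the square loss and, after subtracting its minimum, the logistic loss with label smoothing.

**Corollary 4.5 (General architectures).** *Suppose that $F$, the $\ell_i$ and $L_1$ are smooth and definable in a common o-minimal structure, and that $L_1$ is coercive. Suppose also that $y$ is a regular value of $F$, as almost every $y$ is. Then (A1)–(A3), and hence Theorem 4.3, hold for all but finitely many $\eta$.*

Definability holds for networks of any depth built from affine maps, tanh, softplus, GELU, softmax attention and smooth normalization layers. With $L_1=|\theta|^2/2$, problem (2) is minimum-norm interpolation *subject to sharpness at most $2/\eta$*. The step size therefore enters the implicit bias.

## 5 BEYOND A MANIFOLD OF MINIMIZERS

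On noisy data, GD may reach the EoS long before it can interpolate. We now treat this case for the network
$$f_\theta(x)=\sum_{j=1}^m s_j[\langle w_j,x\rangle]_+^2,\qquad\theta=(w_1,\dots,w_m)\in\mathbb R^p,$$
with fixed signs $s_j=\pm1$. Let $|x_i|\le1$ and $|y_i|\le1$, and put
$$R(\theta)^2=\frac1n\sum_i(f_\theta(x_i)-y_i)^2,\qquad L=\tfrac12R^2.$$
Our only further condition on the data is that, for some $\mu\in(0,1]$,
$$\frac1n\sum_i[\langle u,x_i\rangle]_+^2\ge\mu\quad\text{for all unit vectors }u. \tag{4}$$
For a large uniform sample from the sphere in $\mathbb R^d$, this holds with $\mu=1/(4d)$ with high probability.

Let $\Lambda(\theta)$ be the top eigenvalue of the Gauss–Newton matrix. It differs from that of the Hessian, where the latter exists, by at most $2R(\theta)$. We use
$$\eta_t=\min\Big\{\eta,\frac1{5R(\theta_t)}\Big\},$$
which equals $\eta$ unless the loss exceeds $1/(50\eta^2)$.

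**Theorem 5.1 (EoS for arbitrary labels).** *There are $C,\eta_0>0$, depending only on $\mu$, with the following property. Let*
$$\eta\le\eta_0,\qquad|\theta_0|^2\le1/\eta,\qquad\log(p/\eta^2)\le A\le\eta^{-1/4},\qquad e^{-A}\le\delta\le\eta^2.$$
*With probability at least $1-e^{-A}$, for every $T\le e^A$:*

*(a) $|\theta_T|^2\le3/(\mu^2\eta)$.*

*(b) $\Lambda(\theta_t)\le(2+\eta^{1/3}A)/\eta$ for all but $C\eta^{1/3}(T+\eta^{-2})$ of the steps $t\le T$.*

*(c) $\eta_t=\eta$ for all but $C\eta^2(T+\eta^{-2})$ of the steps $t\le T$.*

**Corollary 5.2 (No overfitting).** *Let the sample be i.i.d. and let $\bar\ell(f,y)=\min\{1,(f-y)^2\}$. In the setting of Theorem 5.1, with probability at least $1-e^{-A}-\zeta-\mathbb P(\text{(4) fails})$,*
$$\max_{t\le e^A}\Big|\mathbb E\,\bar\ell(f_{\theta_t}(x),y)-\frac1n\sum_i\bar\ell(f_{\theta_t}(x_i),y_i)\Big|\le\frac{C}{\eta\sqrt n}+\sqrt{\frac{\log(2/\zeta)}{2n}}.$$

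Suppose the labels are $\pm1$ with positive Bayes error and $\eta\gg n^{-1/2}$. Then the training loss stays bounded away from zero throughout the run, even if the network is wide enough to interpolate. This contrasts with separable logistic regression, where every constant step size eventually fits the sample (Wu et al., 2023).

## 6 CONCLUSION

The oscillations of GD enforce a semidefinite constraint on the Hessian. In a valley, we proved that this mechanism is stable for any number of unstable directions, and that it determines both the trajectory and the implicit bias. For a two-layer network with no valley assumption, we showed that the instability limits the weight norm and prevents overfitting.

**Limitations and future work.** Both theorems use a small random perturbation. Theorem 4.3 has problem-dependent constants, and we do not expect the exponent $1/8$ to be optimal. Theorem 5.1 uses a step cap that we have not been able to remove. It controls the generalization gap but does not show that the risk is near optimal. Neither theorem covers the kinks of the plain ReLU or the logistic loss without label smoothing, which Nguyen et al. (2026) handle in their model.

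**AI use statement.** This paper and its proofs were produced by an AI system (Claude).

## A PROOFS FOR THE PROBLEM SETUP

**Conventions.** In Appendices A and B we replace $(L_0,L_1)$ by $(\eta L_0,\eta L_1)$, so that $\eta=1$. Let $\mathcal K=\mathcal S\cap\{L_1\le\ell+2\}$, which is compact. "Near $\mathcal K$" means in a fixed, sufficiently small neighborhood of $\mathcal K$.

**Lemma A.1 (Geometry of the stable set).**

*(i) $L_0\ge c\operatorname{dist}(\cdot,M)^2$ near $\mathcal K$.*

*(ii) There is $C_0\ge1$ such that, for all small $\varrho>0$ and all $z\in M$ near $\mathcal K$ with $S(z)\le2+\varrho$, some $z'\in M$ satisfies $|z'-z|\le C_0\varrho$ and $S(z')\le2-\varrho$.*

*(iii) $\langle\nu,z'-z\rangle\le C|\nu||z'-z|^2$ for $z\in\mathcal K$, $\nu\in N(z)$ and $z'\in\mathcal S$.*

*Proof.* Part (i) follows from (A1) and Taylor's formula in the normal directions.

For (ii), compactness allows us to argue locally. Near a point with $S<2$, take $z'=z$. At a point $z^*$ with $S(z^*)=2$, extend the vector $u$ from (A2) to a smooth tangent field. Unit top eigenvectors at nearby points are close to the top eigenspace at $z^*$, so they satisfy $\nabla^3L_0[u,e,e]\le-c$. Hence $S$ decreases at rate at least $c$ along the field. Follow it for time $2\varrho/c$.

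For (iii), we use the following result (Rockafellar and Wets, 1998, Theorem 6.14 and Proposition 13.32). Suppose a set is locally $G^{-1}(D)$, with $G$ of class $C^2$ and $D$ closed and convex, and $DG^\top$ annihilates no nonzero normal vector of $D$. Then the set is Clarke regular, its normal cone is $DG^\top N_D$, and it is prox-regular, meaning that the inequality in (iii) holds locally.

Take $G=(\phi,\nabla^2L_0-2I)$, where the submersion $\phi$ defines $M$. Let $D$ be $\{0\}$ times the negative semidefinite cone. The normals of $D$ are the pairs $(\lambda,\Sigma)$ with $\Sigma\succeq0$ supported on the eigenspace of eigenvalue $2$. If $D\phi^\top\lambda+\nabla^3L_0[\Sigma]=0$, pairing with $u$ gives $\Sigma=0$, and then $\lambda=0$. The result therefore applies, and compactness makes the constant uniform. ∎

*Proof of Lemma 3.2.* On a closed Clarke regular set, the projection of a continuous vector field onto the tangent cone has local absolutely continuous solutions (Cornet, 1983; Hauswirth et al., 2021). Apply this to $-\nabla L_1$. The decomposition $-\nabla L_1=\dot z+\nu$ into tangent and normal parts is orthogonal. This gives (3), the bounds on $\dot z$ and $\nu$, and the energy identity. By (A3), the solution is global.

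For two solutions in $\mathcal K$, Lemma A.1(iii) gives $\frac d{d\tau}|z-\tilde z|^2\le C|z-\tilde z|^2$. Thus
$$|z(\tau)-\tilde z(\tau)|\le e^{C\tau}|z(0)-\tilde z(0)|, \tag{5}$$
which also proves uniqueness, since $\ell$ is arbitrary. The form with $\Sigma$ follows from the normal cone computed above. ∎

## B PROOFS FOR CONSTANT STEP SIZES

### B.1 Proof of Lemma 4.1

Write $c=c_t$, $d=d_t$, $d'=d_{t+1}$, $u=c-z$ and $v=c_{t+1}-c=d+d'$. Put $H=\nabla^2L(z)$, $G=2I-H$ and $\Theta=\nabla^3L(z)[u,d,d]$.

*Step 1 (two expressions for $v$).* The two updates read $2d=-\nabla L(c-d)+\xi_t$ and $2d'=-\nabla L(c+d)+\xi_{t+1}$. Expanding their sum and their difference gives
$$v=-\nabla L(c)-\tfrac12\nabla^3L(z)[d,d]+O(r^3), \tag{6}$$
$$v=2d+(d'-d)=Gd-\nabla^3L(z)[u,d]+O(r^3). \tag{7}$$

*Step 2 (cancellation of the cubic term).* We use (6) in the first and fourth lines below. In the other two we use (7) and $d'=v-d$.
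$$\begin{aligned}
|u+v|^2-|u|^2&=|v|^2-2\langle\nabla L(c),u\rangle-\Theta+O(r^4),\\
\tfrac12|d'|^2-\tfrac12|d|^2&=\tfrac12|v|^2-\langle d,Gd\rangle+\Theta+O(r^4),\\
\langle d',Gd'\rangle-\langle d,Gd\rangle&=\langle v,Gv\rangle-2\langle v,Gd\rangle=-\langle v,Hv\rangle+O(r^2|v|),\\
2L(c+v)-2L(c)&=-2|v|^2+\langle v,Hv\rangle+O(r^2|v|).
\end{aligned}$$
The first three left-hand sides add up to $V_{t+1}(z)-V_t(z)$. When we add all four lines, $\Theta$ and $\langle v,Hv\rangle$ cancel:
$$V_{t+1}(z)-V_t(z)=-2[L(c_{t+1})-L(z)]-2D_L(z,c)-\langle d,Gd\rangle-\tfrac12|v|^2+O(r^2|v|+r^4).$$
Young's inequality absorbs the term $r^2|v|$ and proves the first claim.

*Step 3 (the term $D_L$).* Let $g(s)=L(z+su)$. Then
$$D_L(z,c)=g(0)-g(1)+g'(1)=\tfrac1{12}g(3)+\tfrac14g(-1)-\tfrac13g(0)+O(r^4),$$
because the two linear functionals agree on $1,s,s^2,s^3$. Bounding $g(3)$ and $g(-1)$ below by the infimum proves the second claim. ∎

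### B.2 Proof of Lemma 4.2

Let $e$ be a unit eigenvector of $Q$ whose eigenvalue has modulus $q$. Fix $\xi_1,\dots,\xi_k$. Suppose that two values of $\xi_0$ differ by $he$ and that both keep $x_1,\dots,x_{k+1}$ in $\mathcal B$.

Let $\Delta_j$ be the difference of the two trajectories at time $j+1$. Then $\Delta_0=he$ and $|\Delta_{j+1}-Q\Delta_j|\le q|\Delta_j|/(4k)$. By induction,
$$|\Delta_k-Q^k\Delta_0|\le\big[(1+\tfrac1{4k})^k-1\big]q^k|h|\le\tfrac12q^k|h|.$$
Hence $|h|\le2\operatorname{diam}(\mathcal B)q^{-k}$. The favorable values of $\xi_0$ therefore meet each line parallel to $e$ in a set of at most this length. Fubini's theorem and $\operatorname{vol}_{p-1}(B(0,\delta))/\operatorname{vol}_p(B(0,\delta))\le\sqrt p/\delta$ finish the proof. ∎

### B.3 Proof of Theorem 4.3

Put $\kappa=\sqrt\varepsilon A^2$ and $T=\lfloor\kappa/\varepsilon\rfloor$. As $\varepsilon\to0$, we have $A\to\infty$ and $\kappa^3/\varepsilon\le\varepsilon^{1/5}\to0$. Every radius used below is at least $\kappa$, so the noise condition of Lemma 4.1 holds.

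Let $z\in M$ be near $\mathcal K$. The second part of Lemma 4.1, applied to $L_0$, gives $D_{L_0}(z,c_t)\ge-Cr^4$. Also $D_{L_1}(z,c_t)\ge-Cr^2$. So if $\theta_t,\theta_{t+1},\theta_{t+2}\in B(z,r)$,
$$V_{t+1}(z)\le V_t(z)-(2-S(z))|d_t|^2-2L_0(c_{t+1})-2\varepsilon[L_1(c_{t+1})-L_1(z)]+C(\varepsilon r^2+r^4). \tag{8}$$
If also $S(z)\le2.2$, then $V_t(z)$ is comparable to $|c_t-z|^2+|d_t|^2$. Since $|\nabla L(z)|\le C\varepsilon$, we obtain
$$V_t(z)\le C(|\theta_t-z|+\varepsilon)^2,\qquad\max_{0\le j\le2}|\theta_{t+j}-z|\le C\big(\sqrt{V_t(z)}+\varepsilon\big), \tag{9}$$
whenever the right-hand sides are small.

*Step 1 (the good event).* Let $\gamma=\kappa/(4C_0)$ and $k=\lceil10A/\gamma\rceil$, so that $(1+\gamma)^k\ge e^{5A}$. Suppose $\theta_t$ is near $\mathcal K$ and $\lambda_{\max}(\nabla^2L(\theta_t))\ge2+\gamma$.

Conditionally on the past, apply Lemma 4.2 with $Q=I-\nabla^2L(\theta_t)$ and $\mathcal B=B(\theta_t,c_1/k)$, where $c_1$ is a small constant. The next $k+1$ iterates stay in $\mathcal B$ with probability at most $2\sqrt p\,e^{-4A}$. With probability at least $1-e^{-A}$, this happens for no $t\le2e^A$. The rest of the proof is deterministic on that event.

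*Step 2 (confinement for $T$ steps).* Suppose $\operatorname{dist}(\theta_s,\mathcal K)\le\kappa$. By Lemma A.1(ii), there is $z\in M$ with $|z-\theta_s|\le C\kappa$ and $S(z)\le2-\kappa$.

Take $r=C_1\kappa$. As long as (8) applies with this radius and $t\le s+T$, summing it gives
$$V_t(z)\le C\kappa^2+CT(\varepsilon r+r^4)\le C\big(1+C_1+C_1^4\kappa^3/\varepsilon\big)\kappa^2,$$
with $C$ independent of $C_1$. Choose $C_1$ large and then $\varepsilon$ small. By (9), $\theta_t,\theta_{t+1},\theta_{t+2}\in B(z,r)$, so the induction continues up to $t=s+T$.

Keeping the negative terms in (8), and using $L_0(c_s)\le C\kappa^2$, we also get
$$\sum_{t=s}^{s+T-1}\big(\kappa|d_t|^2+L_0(c_t)\big)\le C\kappa^2. \tag{10}$$

*Step 3 (return to the stable set).* We show that $\operatorname{dist}(\theta_{s'},\mathcal S)\le\kappa$ for some $s'\in[s+T/2,s+T]$.

This interval contains at least $cT/k\ge cA^3$ disjoint blocks of length $2k+2$. One of them contributes at most $C\kappa^2/A^3$ to (10). Since $k\ge1/\kappa$, some time $s'$ among its first $k$ satisfies
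$$|d_{s'}|^2+L_0(c_{s'})\le C\kappa^2/A^3.$$
Let $\hat z$ be a nearest point of $M$ to $c_{s'}$. Lemma A.1(i) gives $V_{s'}(\hat z)\le C\kappa^2/A^3$. By Step 2, $S(\hat z)\le2+C\kappa$, and (8) applies at $\hat z$ with radius $C\kappa$. For $s'\le t\le s'+k$ it follows that
$$V_t(\hat z)\le\frac{C\kappa^2}{A^3}+C\kappa\sum_{j\in\text{block}}|d_j|^2+Ck\varepsilon\kappa\le\frac{C\kappa^2}{A^3}.$$

Thus $\theta_{s'},\dots,\theta_{s'+k+1}$ lie within $C\kappa A^{-3/2}=o(1/k)$ of $\hat z$. Step 1 now forces $\lambda_{\max}(\nabla^2L(\theta_{s'}))<2+\gamma$, and hence $S(\hat z)\le2+2\gamma$. By Lemma A.1(ii), $\hat z$ is within $\kappa/2$ of $\mathcal S$. This proves the claim.

Let $t^*$ be the first time at which $L_1(\theta_t)>\ell+1$, or $\lfloor e^A\rfloor$ if that is earlier. For a return time $s'<t^*$, the nearby stable point belongs to $\mathcal K$, so Steps 2 and 3 can be repeated. Consequently,
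$$\text{for every }t\le t^*,\ \text{the points }\theta_t,\theta_{t+1},\theta_{t+2}\text{ lie within }C\kappa\text{ of one point of }\mathcal K. \tag{11}$$
This gives (a) up to time $t^*$.

*Step 4 (tracking the flow).* Put $r=(\varepsilon\kappa)^{1/4}$, so that $\kappa=o(r)$ and $r^2\le\kappa$. Fix $s\le t^*$. Let $z(\cdot)$ be the central flow from a point of $\mathcal K$ within $C\kappa$ of $\theta_s$, and write $z_t=z(\varepsilon(t-s))$.

Suppose $t\le t^*$ and $\theta_t,\theta_{t+1},\theta_{t+2}\in B(z_t,r)$. Over the corresponding flow interval of length $\varepsilon$,
$$\tfrac d{d\tau}|c_{t+1}-z|^2=2\langle c_{t+1}-z,\nabla L_1(z)+\nu\rangle\le2[L_1(c_{t+1})-L_1(z_t)]+C(\kappa+r^2).$$
Here we bounded the $\nu$ term by Lemma A.1(iii), using $\operatorname{dist}(c_{t+1},\mathcal S)\le C\kappa$ from (11). The Hessian term of $V_{t+1}$ changes by at most $C\varepsilon r^2$ over the interval.

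Add these bounds to (8), with $S(z_t)\le2$. The $L_1$ terms cancel, leaving
$$V_{t+1}(z_{t+1})\le V_t(z_t)+C\varepsilon\kappa=V_t(z_t)+Cr^4.$$
Initially $V_s(z_s)\le C\kappa^2=o(r^2)$. By (9) and induction, $|\theta_t-z_t|\le r$ for $t\le\min\{s+c/r^2,t^*\}$.

Now restart the comparison every $\lfloor c/r^2\rfloor$ steps. Each restart moves the flow by at most $2r$, and there are $O(r^2/\varepsilon)$ restarts per unit of flow time. Summing their effects with (5) yields
$$|\theta_t-z_t|\le Ce^{C\varepsilon(t-s)}\frac{r^3}\varepsilon=Ce^{C\varepsilon(t-s)}\varepsilon^{1/8}A^{3/2}\qquad(s\le t\le t^*). \tag{12}$$
With $s=0$, this gives (b) up to time $t^*$.

*Step 5 (long times).* Consider the flows from $\mathcal K$ that are at distance at least $\zeta/2$ from $\mathcal Z$ at some time in $[0,2]$. A flow along which $L_1$ does not drop on $[0,1]$ is constant and lies in $\mathcal Z$. By (5) and compactness, each flow under consideration therefore lowers $L_1$ by at least some $b(\zeta)>0$ on $[0,1]$.

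Cut $[0,t^*]$ into windows of $\lceil1/\varepsilon\rceil$ steps. Let $a_j$ be the value of $L_1$ at the start of window $j$. By (12):

- $L_1(\theta_t)\le a_j+o(1)$ throughout window $j$.
- If a complete window contains an iterate farther than $\zeta$ from $\mathcal Z$, then $a_{j+1}\le a_j-b(\zeta)+o(1)$.

Choose $\omega>0$ such that $10\omega$ is below $1$, below $b(\zeta)$, and below every gap between the finitely many values in $L_1(\mathcal Z)$. If $a_j$ is at least $\omega$ away from these values, the window starts a fixed distance from $\mathcal Z$. The second observation, applied with that distance, gives $a_{j+1}<a_j$ for small $\varepsilon$.

The sequence $(a_j)$ can thus increase only from within $\omega$ of a critical value, and then only by $o(1)$. Hence $a_{j'}\le a_j+3\omega$ for all $j'\ge j$. In particular, $L_1(\theta_t)<\ell+1$ for all $t\le t^*$. So $t^*=\lfloor e^A\rfloor$, which completes (a) and (b).

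Finally, after a complete window $j$ containing an iterate farther than $\zeta$ from $\mathcal Z$, all later values are at most $a_j-b(\zeta)/2$. Since $L_1$ is bounded near $\mathcal K$, there are at most $C/b(\zeta)$ such windows. This proves (c). ∎

### B.4 Proof of Corollary 4.5

Almost every $y$ is a regular value by Sard's theorem. For such $y$, the set $M=F^{-1}(y)$ is a closed submanifold. On it, $\nabla^2L_0=DF^\top\operatorname{diag}(\ell_i''(y_i))DF$, which gives (A1).

A lower semicontinuous definable function has finitely many Clarke critical values (Bolte et al., 2007, Corollary 9). If (A2) fails at $z$, all directional derivatives of $S$ along $M$ are nonnegative there. Then $2/\eta$ is a critical value of $S$ extended by $+\infty$ outside $M$. This excludes finitely many $\eta$.

The same result, applied to $L_1$ extended by $+\infty$ outside $\mathcal S$, shows that $L_1(\mathcal Z)$ is finite. Coercivity gives the rest of (A3). ∎

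## C PROOFS FOR THE TWO-LAYER NETWORK

### C.1 Proof of Theorem 5.1

Give $\mathbb R^n$ the inner product $\frac1n\sum_ia_ib_i$, with norm $\|\cdot\|$. Let $F(\theta)=(f_\theta(x_i))_i$ and $J=DF$, so that $\Lambda=\|J\|^2$. The map $J$ is $2$-Lipschitz, and
$$\|J(\theta)\|\le2|\theta|,\qquad J(\theta)\theta=2F(\theta),\qquad\|F(\theta)\|\le|\theta|^2.$$
By (4), the $j$th block of $J^*\mathbf 1$ has a component of size at least $2\mu|w_j|$ along $w_j$. Therefore
$$\Lambda(\theta)\ge4\mu^2|\theta|^2. \tag{13}$$

*Step 1 (a potential that pays for loss spikes).* Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(R)=\min\{\eta R,1/5\}$. Define
$$U(\theta)=|\theta|^2-\tfrac54\Phi(R(\theta)).$$
Since $R\le|\theta|^2+1$, we have $\frac34|\theta|^2-\frac14\le U\le|\theta|^2$.

Consider one step without noise. Write $u=F(\theta_t)-y$, $R=\|u\|$, $\Delta=-\eta_tJ^*u$ and $h=\eta_tR=\Phi'(R)$. A superscript $+$ denotes evaluation at $\theta_t+\Delta$. From $\|u^+-u-J\Delta\|\le|\Delta|^2$ we get
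$$|\Delta|^2=-\eta_t\langle u,J\Delta\rangle\le h(R+R^+)+h|\Delta|^2.$$
As $h\le1/5$, this gives $|\Delta|^2\le\frac54h(R+R^+)$. By homogeneity and $\langle u,F\rangle\ge R^2-R$,
$$|\theta^+|^2-|\theta_t|^2=-4\eta_t\langle u,F\rangle+|\Delta|^2\le-4hR+4h+\tfrac54h(R+R^+).$$
Convexity gives $hR^+\le hR+\Phi(R^+)-\Phi(R)$. Hence
$$U^+-U\le-\tfrac32hR+4h\le-hR+8\eta.$$

If $U(\theta_t)\le2/(\mu^2\eta)$, then $U$ is $C\eta^{-1/2}$-Lipschitz near $\theta^+$, so the noise adds at most $\eta$. In that case, with $R_t=R(\theta_t)$,
$$U(\theta_{t+1})\le U(\theta_t)+9\eta-\min\{\eta R_t^2,R_t/5\}. \tag{14}$$

*Step 2 (excess sharpness causes a spike).* Let $\gamma=\eta^{1/3}A\le1$ and $k=\lceil12\eta^{-1/3}\rceil$, so that $(1+\gamma)^k\ge e^{6A}$. Call $t$ a *spike* if $R_t>c_2\eta^{-1/3}$, where $c_2$ is a small constant. Call $t$ *sharp* if $\eta\Lambda(\theta_t)>2+\gamma$ and $|\theta_t|^2\le3/(\mu^2\eta)$.

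Suppose $t$ is sharp and $[t,t+k+1]$ contains no spike. Each of these steps has length at most $Cc_2\eta^{1/6}$. The iterates therefore stay in
$$\mathcal B=\{\theta:|\theta-\theta_t|\le Cc_2\eta^{-1/6},\ R(\theta)\le c_2\eta^{-1/3}\}.$$
The cap is inactive on $\mathcal B$. For $\theta,\theta'\in\mathcal B$,
$$\nabla L(\theta)-\nabla L(\theta')=J(\theta)^*\big(F(\theta)-F(\theta')\big)+\big(J(\theta)-J(\theta')\big)^*\big(F(\theta')-y\big).$$
So on $\mathcal B$ the update differs from the linear map $Q=I-\eta J(\theta_t)^*J(\theta_t)$ by a map with Lipschitz constant $Cc_2\eta^{1/3}$. This is at most $1/(4k)$ for small $c_2$.

Since $\|Q\|\ge1+\gamma$, Lemma 4.2 bounds the conditional probability of staying in $\mathcal B$ by $2e^{-4A}$. With probability at least $1-e^{-A}$, every sharp time $t\le e^A$ is therefore followed by a spike in $[t,t+k+1]$. We work on this event.

*Step 3 (the norm bound).* Let $U_*=1/(\mu^2\eta)$, so that $U(\theta_0)\le U_*$. If $U$ crosses above $U_*$ at time $t$, it exceeds $U_*$ by at most $9\eta$. By (13), that time is sharp, so a spike occurs in $[t,t+k+1]$.

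In (14), the spike subtracts at least $c_2^2\eta^{1/3}$. The preceding increases total at most $9\eta(k+3)=O(\eta^{2/3})$. For small $\eta$, the potential therefore returns below $U_*$ without exceeding $2U_*$. This proves (a).

*Step 4 (counting).* Summing (14) and using $U\ge-1/4$ gives
$$\sum_{t\le T+k+1}\min\{\eta R_t^2,R_t/5\}\le C\eta(T+\eta^{-2}).$$
Each capped step contributes at least $1/(25\eta)$ to this sum, which proves (c). Each spike contributes at least $c_2^2\eta^{1/3}$ and accounts for at most $k+2$ sharp times. The number of sharp times is thus at most $C\eta^{1/3}(T+\eta^{-2})$. Together with (a), this proves (b). ∎

### C.2 Proof of Corollary 5.2

By Theorem 5.1(a), every $f_{\theta_t}$ belongs to the fixed class
$$\frac3{\mu^2\eta}\operatorname{conv}\big\{\pm[\langle u,\cdot\rangle]_+^2:|u|\le1\big\}.$$
The function $z\mapsto[z]_+^2$ is $2$-Lipschitz on $[-1,1]$, and $\bar\ell$ is $2$-Lipschitz in its first argument. By the contraction inequality, the associated loss class has Rademacher complexity at most $C/(\eta\sqrt n)$.

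For a $[0,1]$-valued class, with probability at least $1-\zeta$, the uniform deviation is at most twice this complexity plus $\sqrt{\log(2/\zeta)/(2n)}$ (Bartlett and Mendelson, 2002). This is the stated bound. ∎
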